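# Subset Optimization under Constraints: A Formula for Complete Subset Portfolios with Position Limits and Trading Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Complete Subset Portfolio averages portfolios that are each optimized over a random subset of securities. Under no-short rules, position limits or convex trading costs, it is a nonlinear average of exponentially many optimization problems. This paper shows that one explicit convex program determines its weights, with an error that vanishes on average across securities. The result holds for fixed inputs, with no probability model for returns. It requires subsets proportional to the universe, positions bounded by a multiple of equal weight, suitably scaled expected returns, and a benchmark strictly inside the limits. It also requires a covariance matrix that, apart from a few pervasive factors, is well conditioned and has weak partial correlations in every sub-universe. In the long-only case without costs, each weight is proportional to the Bachelier price of a call spread on the security's alpha.

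## 1 Introduction

Gillen (2016) proposes a simple response to estimation error in large asset universes: optimize over many random subsets of securities and average the results. His theorems concern unrestricted weights, for which a subset portfolio is linear in expected returns. His backtests forbid short sales and cap positions, as most mandates do. He leaves the analysis of constrained subsets open, and suggests that non-negativity constraints connect subsetting to the resampling method of Michaud (1998). What portfolio does a constrained subset investor actually hold?

The difficulty is that removing one security changes the hedges of all the others. Some positions then reach their limits, which changes the hedges again. The binding constraints differ from subset to subset, so the average cannot be found by averaging inverse covariance matrices.

This paper computes that average. Theorems 1 and 2 show that, within a random subset, each security behaves as if it solved a one-asset problem whose alpha has been perturbed by normal noise. One convex program determines the alpha, residual variance and noise level of every security. Subsetting therefore both shrinks positions and resamples alphas, although the data are never resampled. The normal noise comes entirely from the random presence of the other securities.

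The inputs are deterministic, and limits and costs may differ across securities. The main hypothesis is that, once pervasive factors are removed, the covariance matrix is well conditioned and a typical security has no close substitute in any sub-universe. Theorem 3 verifies this for sample covariance matrices in factor markets with independent normal residuals. It allows more securities than observations, provided a ridge term is added or the subsets remain smaller than the sample by a fixed proportion.

The theory concerns diversified mandates. The subset size is proportional to the number of securities, positions are bounded multiples of equal weight, and risk is measured against a benchmark strictly inside the limits. It does not cover subset portfolios concentrated in a handful of names.

Section 2 describes the problem and reviews earlier work. Section 3 presents the formula, and Section 4 applies it to sample data. Sections 5 and 6 discuss extensions and conclude. Proofs appear in the appendix.

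## 2 Mean-Variance Analysis with Constrained Subsets

### 2.1 The Subset Problem

There are $N$ securities. Weights are measured in units of $1/N$, so the equally weighted portfolio is $\mathbf 1$. The investor has a covariance matrix $\Sigma$, a benchmark $b$, and a vector $\mu$ of expected returns multiplied by $N/\gamma$, where $\gamma$ is risk aversion. Security $i$ has an interval $\mathcal L_i$ of permitted positions and a cost $g_i$, set to $+\infty$ outside $\mathcal L_i$.

For a set $S$ of $\hat N$ securities, the subset portfolio $w^S$ solves

$$
\max_w\ \mu'w-\tfrac12(w-b)'\Sigma(w-b)-\sum_{i\in S}g_i(w_i)
\quad\text{subject to}\quad w_i=0\ (i\notin S),\quad \mathbf 1'w=\mathbf 1'b. \tag{1}
$$

Set $w^S=0$ if the problem is infeasible. The Complete Subset Portfolio is $w^{CS}=\mathbb E\,w^S$, where $S$ is uniform among sets of size $\hat N$. Write $p=\hat N/N$. All results also hold without the budget constraint, with its multiplier set to zero.

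Throughout, $|\cdot|$ is the Euclidean norm, $A>1$ is fixed, and $N\to\infty$.

**(A1) Scale.** $1/A\le p\le 1-1/A$ and $|\mu|^2\le AN$.

**(A2) Mandate.** Each $\mathcal L_i\subset[-A,A]$ is a closed interval containing both points $b_i/p\pm1/A$. The cost $g_i$ is convex and $A$-Lipschitz on $\mathcal L_i$.

**(A3) Factors.** $\Sigma=\Sigma_0+\Sigma_1$, where $\Sigma_0$ has eigenvalues in $[1/A,A]$ and $\Sigma_1\succeq0$. Every $v$ in the span $\mathcal V$ of $\mathbf 1$ and the columns of $\Sigma_1$ satisfies $|v|_\infty\le A|v|/\sqrt N$.

**(A4) No close substitutes.** Let $\rho_{ij|J}$ be the partial correlation of $i$ and $j$ under $\Sigma_0$, given the other members of a set $J$. Then

$$
\kappa=\max_{J\subset\{1,\dots,N\}}\frac1N\sum_{i\ne j\in J}\rho_{ij|J}^4\longrightarrow0 .
$$

A long-only mandate against the $1/N$ rule has $b=\mathbf 1$ and $\mathcal L_i=[0,L]$ with $L>1/p$. A long-short book with position limits has $b=0$. Assumption (A3) implies $\dim\mathcal V\le A^2$, but places no bound on the strength of the factors. Assumption (A4) allows the *squared* partial correlations of a security to sum to a constant, so hedging can remove a substantial part of its residual risk.

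### 2.2 A Brief Review of Related Results

Subset averaging appears in the complete subset regressions of Elliott, Gargano and Timmermann (2013) and in the portfolio rules of Gillen (2016) and Shen and Wang (2017). Without constraints it is related to ridge regression. LeJeune, Javadi and Baraniuk (2020) prove this for isotropic normal data, LeJeune et al. (2024) for sketches that are asymptotically free of the data, and Mutný, Dereziński and Krause (2020) for determinantal sampling. Kunisky (2023) finds the limiting spectrum of random subsets of deterministic incoherent tight frames. All these results concern linear operations.

Exact results for nonlinear problems typically draw their randomness from the data. Examples are the Gaussian comparison method of Thrampoulidis, Oymak and Hassibi (2015) and the analysis of bagging over observations by Koriyama et al. (2024). The universality theorems of Dudeja, Sen and Lu (2024) and Wang, Zhong and Fan (2024) reach structured matrices, using sign or permutation symmetry and homogeneity conditions. Here the matrix and the expected returns are fixed, and every security has its own parameters.

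The closest antecedents are nonrigorous. Building on the adaptive mean-field method of Opper and Winther (2001), Malzahn and Opper (2003) and Takahashi and Kabashima (2020) use replicas to approximate resampling averages on a fixed data set. The equations below are of that kind. The contribution here is a convex program that solves them, and a proof that they are asymptotically correct under a deterministic condition.

## 3 The Formula

### 3.1 A Representative Subset

Let $Z$ be standard normal, and let $\delta$ be an independent Bernoulli($p$) inclusion indicator. A *position rule* for security $i$ is a function $W_i$ of $(Z,\delta)$ that lies in $\mathcal L_i$ when $\delta=1$ and vanishes when $\delta=0$. Decompose it as

$$
W_i=m_i+a_iZ+\xi_i,\qquad m_i=\mathbb EW_i,\quad a_i=\mathbb E[ZW_i],\quad r_i=(\mathbb E\xi_i^2)^{1/2}.
$$

One can regard $\xi_i$ as a shock originating at security $i$, and $a_iZ$ as its response to the shocks of other securities. A matrix $B$ records how each shock is hedged, with $B_{ij}$ the response of position $i$ to the standardized shock $j$. Write $B_i^\circ$ for row $i$ of $B$ without its diagonal entry. Consider the convex program

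$$
\begin{aligned}
\max_{W_1,\dots,W_N,\,B}\quad&\mu'm-\tfrac12(m-b)'\Sigma(m-b)-\tfrac12\operatorname{tr}(B'\Sigma_0B)-\sum_i\mathbb E[\delta g_i(W_i)]\\
\text{subject to}\quad&\mathbf 1'm=\mathbf 1'b,\qquad B_{ii}\ge r_i,\qquad |B_i^\circ|\le a_i\quad(i=1,\dots,N).
\end{aligned} \tag{2}
$$

Its solution is built from two familiar objects. The first is the one-asset rule

$$
\pi_i(h;s)=\arg\max_{x}\{hx-\tfrac s2x^2-g_i(x)\}.
$$

The second is the cheapest hedge of security $i$ when the other positions carry penalties $\lambda\in[0,\infty]^N$:

$$
s_i(\lambda)=\min\Big\{x'\Sigma_0x+\sum_{j\ne i}\lambda_jx_j^2:\ x_i=1\Big\}.
$$

Denote the minimizer by $\beta^i(\lambda)$. An infinite penalty forces the corresponding hedging position to zero.

**Theorem 1.** *Under (A1)–(A3), program (2) has a solution, and its components $m$ and $B$ are unique. For every solution there are $\lambda\in[0,\infty]^N$ and $\nu\in\mathbb R$ such that, with $s_i=s_i(\lambda)$,*

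$$
W_i=\delta\,\pi_i(\alpha_i+\tau_iZ;\,s_i), \tag{3}
$$

*where*

$$
\begin{gathered}
\alpha_i=\mu_i-[\Sigma(m-b)]_i-\nu+s_im_i,\\
Be_j=r_j\beta^j(\lambda),\qquad |B_i^\circ|=a_i,\qquad \tau_i=(s_i+\lambda_i)a_i .
\end{gathered} \tag{4}
$$

*Here $\tau_i=0$ when $a_i=0$.*

### 3.2 Sampling Properties of Constrained Subset Weights

The main result identifies this solution with the output of the subset algorithm. Let $d_2$ denote the quadratic Wasserstein distance between the laws of two random variables.

**Theorem 2.** *Under (A1)–(A4), every solution of (2) satisfies*

$$
\frac1N\sum_{i=1}^N d_2(w_i^S,W_i)^2\longrightarrow0 .
$$

*In particular,*

$$
\frac1N|w^{CS}-m|^2\longrightarrow0,\qquad m_i=p\,\mathbb E\,\pi_i(\alpha_i+\tau_iZ;\,s_i). \tag{5}
$$

The theorem gives the distribution of weights across subsets as well as their mean. It therefore also measures the error from using finitely many subsets. An average of $n$ independent draws has mean squared distance $(\|B\|_F^2+o(N))/n$ from $w^{CS}$.

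Assumption (A4) cannot be omitted. Suppose securities have unit variance and form uncorrelated pairs, with correlation $1/2$ inside each pair. Take $\mu=\mathbf 1$, $b=0$, limits $[-2,2]$, and no costs or budget. A selected security has weight $2/3$ or $1$, according to whether its partner is selected. This law stays a fixed distance from the clipped normal laws in (3).

### 3.3 Long-Only Portfolios and the Implicit Penalty

With $\mathcal L_i=[0,L]$ and no costs, equation (5) becomes

$$
m_i=\frac p{s_i}\Big(\mathbb E(\alpha_i+\tau_iZ)_+-\mathbb E(\alpha_i+\tau_iZ-s_iL)_+\Big).
$$

The term in parentheses is the Bachelier price of a call spread with strikes $0$ and $s_iL$. Whenever $\tau_i>0$, the formula assigns a positive weight even to a security with negative alpha. Some subsets lack the competitors that make it unattractive.

More generally, the formula describes a single optimization over the whole universe with a separable penalty.

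**Corollary 1.** *Under (A1)–(A3), take $s_i,\tau_i$ from Theorem 1 and define*

$$
F_i(\alpha)=p\,\mathbb E\max_x\{(\alpha+\tau_iZ)x-\tfrac{s_i}2x^2-g_i(x)\},\qquad
\Omega_i(x)=\sup_\alpha\{\alpha x-F_i(\alpha)\}-\tfrac{s_i}2x^2 .
$$

*Then $\Omega_i$ is strongly convex with modulus $(N/\hat N-1)s_i$, and $m$ maximizes*

$$
\mu'x-\tfrac12(x-b)'\Sigma(x-b)-\sum_i\Omega_i(x_i)
$$

*subject to the budget constraint.*

If limits and costs are formally removed, $\Omega_i$ is quadratic and the noise has no effect on it. With limits and $\tau_i>0$, its slope diverges at both ends of $p\mathcal L_i$, so it also acts as a barrier.

## 4 Sample Covariance Matrices in Factor Markets

Let the $T\times N$ matrix of returns be

$$
\mathbf 1\mu_0'+F\Gamma'+\mathcal E\operatorname{diag}(\sigma_1,\dots,\sigma_N).
$$

The entries of $\mathcal E$ are independent standard normal. The factor history $F$ has a fixed number of columns and is treated as fixed, so it may have arbitrary dynamics. Assume that:

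- $N/T$ and all $\sigma_i^2$ lie in $[1/A,A]$;
- the entries of $\Gamma$ are bounded by $A$;
- the sample covariance of $F$ and the matrix $[\mathbf 1\ \Gamma]'[\mathbf 1\ \Gamma]/N$ have eigenvalues at least $1/A$.

Let $\hat\Sigma$ be the sample covariance of returns, with divisor $T$.

**Theorem 3.** *In this model let $\Sigma=\hat\Sigma+\eta I$, where either $\eta>0$ is fixed, or $\eta=0$ and $N/T\le1-1/A$. Let $\mu$, $b$ and the mandate be any functions of the data that satisfy (A1)–(A2).*

1. *Take $\Sigma_0$ to be $\eta I$ plus the sample covariance of the residuals from regressing returns on a constant and the factors. Then (A3) holds, with a larger constant, with probability tending to one, and $\kappa\to0$ in probability. The limits in Theorem 2 therefore hold in probability.*

2. *Put $\phi=\big(1+T^{-1}\sum_j\sigma_j^2/(s_j+\lambda_j)\big)^{-1}$ and $V=\sum_j\sigma_j^2\operatorname{Var}W_j$. Then, in probability,*
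$$
\frac1N\sum_i\Big[(s_i-\eta-\phi\sigma_i^2)^2+\big(\tau_i-\phi\sqrt V\,\sigma_i/\sqrt T\big)^2\Big]\longrightarrow0 .
$$

3. *If $\hat N/T\le1-1/A$, the Complete Subset Portfolios for $\hat\Sigma$ and for $\hat\Sigma+\eta I$ have squared distance at most $(C\eta^2+o_P(1))N$, with $C$ independent of $\eta$. This holds even when $N>T$.*

In part 2, $\sigma_i/\sqrt T$ is the standard error of security $i$'s mean residual return. Subsetting thus perturbs each alpha by a common multiple of its standard error, applies the constraint, and averages. This gives a precise, security-by-security form to the connection with resampling that Gillen suggests. Part 3 extends the formula to singular sample covariance matrices, by letting $\eta\to0$ after $N\to\infty$.

## 5 Potential Refinements and Extensions

Two regimes remain open. When $\hat N/N\to0$, or when each subset portfolio holds only a few names, an approximation would need a different normalization, and the perturbation of alphas need not be normal. The second regime is a market with close substitutes. The example in Section 3.2 suggests that the one-asset rule should then be replaced by a rule for clusters of securities.

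## 6 Conclusion

For diversified mandates in markets without close substitutes, constrained subset optimization has an explicit large-universe description. Each security solves a one-asset problem with a normally perturbed alpha, and one convex program determines all the parameters. The description applies to the investor's realized inputs and separates the shrinkage produced by subsetting from its smoothing of the constraints.

## References

Chatterjee, S. Spin glasses and Stein's method. *Probability Theory and Related Fields*, 2010.

Dudeja, R., S. Sen, and Y. M. Lu. Spectral universality in regularized linear regression with nearly deterministic sensing matrices. *IEEE Transactions on Information Theory*, 2024.

Eldan, R., D. Mikulincer, and A. Zhai. The CLT in high dimensions: Quantitative bounds via martingale embedding. *Annals of Probability*, 2020.

Elliott, G., A. Gargano, and A. Timmermann. Complete subset regressions. *Journal of Econometrics*, 2013.

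Gillen, B. J. Subset optimization for asset allocation. Caltech Social Science Working Paper 1421, 2016.

Koriyama, T., P. Patil, J.-H. Du, K. Tan, and P. C. Bellec. Precise asymptotics of bagging regularized M-estimators. Preprint, 2024.

Kunisky, D. Generic MANOVA limit theorems for products of projections. arXiv:2301.09543, 2023.

LeJeune, D., H. Javadi, and R. G. Baraniuk. The implicit regularization of ordinary least squares ensembles. *AISTATS*, 2020.

LeJeune, D., P. Patil, H. Javadi, R. G. Baraniuk, and R. J. Tibshirani. Asymptotics of the sketched pseudoinverse. *SIAM Journal on Mathematics of Data Science*, 2024.

Malzahn, D., and M. Opper. An approximate analytical approach to resampling averages. *Journal of Machine Learning Research*, 2003.

Michaud, R. *Efficient Asset Management*. 1998.

Mutný, M., M. Dereziński, and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. *AISTATS*, 2020.

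Opper, M., and O. Winther. Adaptive and self-averaging Thouless–Anderson–Palmer mean-field theory for probabilistic modeling. *Physical Review E*, 2001.

Shen, W., and J. Wang. Portfolio selection via subset resampling. *AAAI*, 2017.

Soven, P. Coherent-potential model of substitutional disordered alloys. *Physical Review*, 1967.

Takahashi, T., and Y. Kabashima. Semi-analytic approximate stability selection for correlated data in generalized linear models. *Journal of Statistical Mechanics*, 2020.

Thrampoulidis, C., S. Oymak, and B. Hassibi. Regularized linear regression: A precise analysis of the estimation error. *COLT*, 2015.

Wang, T., X. Zhong, and Z. Fan. Universality of approximate message passing algorithms and tensor networks. *Annals of Applied Probability*, 2024.

## Appendix A1: Proofs

The proofs use four standard facts. Here $z$ is a standard normal vector and $f$ is Lipschitz.

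- *Poincaré inequality:* $\operatorname{Var}f(z)\le\mathbb E|\nabla f(z)|^2$.
- *Concentration:* $\Pr(f(z)>\mathbb Ef(z)+x)\le\exp(-x^2/(2\operatorname{Lip}(f)^2))$.
- *Clark–Ocone formula:* if $z=z(1)$ for a Brownian motion with filtration $\mathcal F_t$, then $f(z)-\mathbb Ef(z)=\int_0^1\mathbb E[\nabla f(z)\mid\mathcal F_t]'\,dz(t)$.
- *Singular values:* those of an $n\times k$ standard normal matrix lie in $[\sqrt n-\sqrt k-x,\ \sqrt n+\sqrt k+x]$ with probability at least $1-2e^{-x^2/2}$.

Identify vectors of penalties with diagonal matrices. For diagonal $D\succeq0$ put $G=G(D)=(\Sigma_0+D)^{-1}$. Let $H^i$ be the inverse of $\Sigma_0+D$ with row and column $i$ deleted, padded with zeros. Write $\beta^i(D)=e_i+u^i$. Then $1/A\le s_i\le A$, and block inversion gives

$$
\begin{gathered}
u^i=-H^i\Sigma_0e_i,\qquad G_{ii}=\frac1{s_i+D_i},\qquad Ge_i=G_{ii}\beta^i,\\
G=H^i+G_{ii}\beta^i\beta^{i\prime},\qquad \Sigma_0\beta^i=s_ie_i-Du^i .
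\end{gathered} \tag{6}
$$

Differentiation gives

$$
\frac{\partial H^i}{\partial D_l}=-H^ie_le_l'H^i,\qquad
\frac{\partial u^i}{\partial D_l}=-u^i_l\,H^ie_l,\qquad
\frac{\partial s_i}{\partial D_l}=(u^i_l)^2. \tag{7}
$$

### Proof of Theorem 1

Position rules form a weakly compact convex subset of $L^2$. The objective is weakly upper semicontinuous, coercive in $B$, and strictly concave in $(m,B)$. The constraints are closed and convex.

Take $W_i=\delta(b_i/p+\operatorname{sign}(Z)/A)$ and $B$ a large multiple of $I$. This meets the budget and satisfies all the inequalities strictly. By (A2), $\mathbf 1'b$ is interior to the attainable values of $\mathbf 1'm$. Hence a solution exists, $(m,B)$ is unique, and Lagrange multipliers exist. Call them $\nu$ for the budget, $d_i\ge0$ for $B_{ii}\ge r_i$, and $c_i\ge0$ for $|B_i^\circ|\le a_i$.

Stationarity in $B$ says that $(\Sigma_0B)_{ii}=d_i$, and that $-(\Sigma_0B)_i^\circ$ is $c_i$ times a subgradient of the norm at $B_i^\circ$. Put $\lambda_i=c_i/|B_i^\circ|$ if $B_i^\circ\neq0$, and $\lambda_i=\infty$ otherwise. Column $j$ of $B$ then satisfies the first-order conditions of the hedging problem. So $Be_j=B_{jj}\beta^j(\lambda)$ and $d_j=s_jB_{jj}$. If $B_{jj}>r_j$, then $d_j>0$, contradicting complementary slackness. Thus $B_{jj}=r_j$.

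Define

$$
v=\Sigma_1(m-b)+\nu\mathbf 1,\qquad \bar Y=\mu-v-\Sigma_0(m-b),\qquad Y_i=\bar Y_i+c_iZ-s_i\xi_i. \tag{8}
$$

The derivative of $d_ir_i$ with respect to $W_i$, holding $d_i$ fixed, is $s_i\xi_i$. This remains true when $r_i=0$, since both vanish. Stationarity in $W_i$ therefore gives $Y_i\in\partial g_i(W_i)$ on $\{\delta=1\}$. Since $Y_i+s_iW_i=\alpha_i+\tau_iZ$ with $\tau_i=c_i+s_ia_i$, this is (3).

If $c_i>0$, then $\tau_i>0$. The function $\pi_i$ is nondecreasing and nonconstant, so $a_i>0$, and complementary slackness gives $|B_i^\circ|=a_i$. If $c_i=0$, Gaussian integration by parts gives $a_i\le p\tau_i/s_i=pa_i$. Then $a_i=\tau_i=0$ and $B_i^\circ=0$. This proves (4). It also shows that, in both cases,

$$
(\Sigma_0B)_{ii}=s_ir_i,\qquad |(\Sigma_0B)_i^\circ|=c_i,\qquad \langle(\Sigma_0B)_i^\circ,B_i^\circ\rangle=-c_ia_i. \tag{9}
$$

∎

### Proof of Corollary 1

The derivative $F_i'(\alpha)=p\,\mathbb E\pi_i(\alpha+\tau_iZ;s_i)$ is $(p/s_i)$-Lipschitz. The convex conjugate of $F_i$ is therefore strongly convex with modulus $s_i/p$, which gives the first claim. Since $F_i'(\alpha_i)=m_i$, we have $\alpha_i-s_im_i\in\partial\Omega_i(m_i)$. By (4), this is the first-order condition of the penalized problem. ∎

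### Proof of Theorem 2

The proof smooths the subset problem, shows that the smoothed solution has the structure described in Theorem 1, and compares the two by monotonicity. Step 3 is a form of the coherent-potential approximation (Soven, 1967). Step 4 studies a cavity field, as in Chatterjee (2010), through a martingale embedding, as in Eldan, Mikulincer and Zhai (2020).

Constants $C$ depend only on $A$. Constants $C_\varepsilon$ may also depend on a smoothing parameter $\varepsilon\in(0,1)$, which stays fixed as $N\to\infty$. For random vectors or matrices, write $X\approx X'$ if $\mathbb E\|X-X'\|_F^2=o(N)$. A relation $X_i\approx X_i'$ refers to the whole array indexed by $i$.

**Step 1: The factor multipliers are bounded.** By (4) and (9),

$$
\|B\|_F^2=\sum_i\operatorname{Var}W_i\le CN,\qquad \sum_i\operatorname{Var}Y_i=\|\Sigma_0B\|_F^2\le CN.
$$

Suppose $v\ne0$, and put $x=b/p-v/(A|v|_\infty)$. Then $x_i\in\mathcal L_i$, and the subgradient inequality gives $Y_i(\delta x_i-W_i)\le C$. Sum over $i$ and take expectations. Using (8), we obtain $v'(m-px)\le CN$, that is,

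$$
v'(m-b)+\frac{p|v|^2}{A|v|_\infty}\le CN .
$$

The first term is nonnegative. By (A3), $|v|\le C\sqrt N$, and hence $\mathbb E|Y|^2\le CN$.

Let $P_{\mathcal V}$ be the projection onto $\mathcal V$, and let $1_S$ be the coordinate projection onto $S$. Apply Chebyshev's inequality in an orthonormal basis of $\mathcal V$. With probability tending to one,

$$
|P_{\mathcal V}(b-1_Sb/p)|\le N^{1/4},\qquad |1_Sx|^2\ge\tfrac p2|x|^2\quad\text{for all }x\in\mathcal V. \tag{10}
$$

On this event, (A2) makes problem (1) feasible for large $N$. Let $\nu_S$ be its budget multiplier, and put $v^S=\Sigma_1(w^S-b)+\nu_S\mathbf 1$. If $v^S\neq0$, the same subgradient argument with test point $1_S(b/p-v^S/(A|v^S|_\infty))$ gives

$$
v^{S\prime}(w^S-b)+v^{S\prime}(b-1_Sb/p)+\frac{|1_Sv^S|^2}{A|v^S|_\infty}\le CN .
$$

Thus $|v^S|\le C\sqrt N$ on the event (10).

**Step 2: Smoothing.** Let $z=z(1)$ for a Brownian motion in $\mathbb R^N$. Realize $S$ as the indices of the $\hat N$ smallest coordinates of $z$. Put $\delta_i=1\{z_i\le z_p\}$, where $z_p$ is the normal $p$-quantile, and let $S'=\{i:\delta_i=1\}$. The expected size of $S\triangle S'$ is at most $\sqrt N$.

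The map $P_i(x)=\arg\min_{x'}\{\varepsilon g_i(x')+(x'-x)^2/2\}$ is nondecreasing, 1-Lipschitz and bounded by $A$. Let $\tilde P_i$ be its mollification at scale $\varepsilon^2$. Let $\theta$ be a smooth function with values in $[0,1]$ that equals $1\{\cdot\le z_p\}$ outside an interval of length $\varepsilon^4$. Define

$$
f_i(x,z_i)=\big(x-\theta(z_i)\tilde P_i(x)\big)/\varepsilon .
$$

This function is nondecreasing in $x$, and its first and second derivatives are bounded by $C_\varepsilon$. Let $w=w(z)$ and $y=y(z)$ be the unique solution of

$$
y=\mu-v-\Sigma_0(w-b),\qquad y_i=f_i(w_i,z_i).
$$

Substituting $w_i=\theta(z_i)\tilde P_i(w_i)+\varepsilon y_i$ in the first equation gives $|(I+\varepsilon\Sigma_0)y|\le C\sqrt N$. So $|y|+|w|\le C\sqrt N$.

Call a pair $(w^*,y^*)$ *consistent with* a set $J$ if $w_i^*=0$ off $J$ and $y_i^*\in\partial g_i(w_i^*)$ on $J$. For two pairs consistent with the same set, the difference of the $w$'s has nonnegative inner product with the difference of the $y$'s.

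For $J=S$ or $J=S'$, the pair $\hat w_i=1\{i\in J\}P_i(w_i)$, $\hat y=(w-\hat w)/\varepsilon$ is consistent with $J$. By construction,

$$
\mathbb E|\hat w-w|^2+\mathbb E|\hat y-y|^2\le C\varepsilon^2N+o(N).
$$

Therefore any random pair consistent with $S$, or with $S'$, that has $\mathbb E(|w^*|^2+|y^*|^2)\le CN$ satisfies

$$
\mathbb E\,(y-y^*)'(w-w^*)\ge-C\varepsilon N-o(N). \tag{11}
$$

**Step 3: Averaging the inverse.** Two consequences of (A4) hold uniformly over diagonal $D,\Delta$ with entries in $[0,C_\varepsilon]$:

$$
\sum_i|u^i|_\infty^2=o(N),\qquad \sum_i|H^i\Delta u^i|_\infty^2=o(N). \tag{12}
$$

To see this, let one entry of $D$ run from $0$ to $\infty$. By the Sherman–Morrison formula, $G(D)$ moves along a line segment. So $G(D)$ is a convex combination of padded inverses of principal submatrices of $\Sigma_0$, and $\sum_{i\ne j}G_{ij}^4\le A^4\kappa N$. Since $G_{ii}\ge1/C_\varepsilon$, Cauchy–Schwarz gives the first claim.

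For the second, Taylor's formula and (7) give, for $0<\zeta<1$,

$$
|H^i\Delta u^i|_\infty\le\zeta^{-1}\big(|u^i(D)|_\infty+|u^i(D+\zeta\Delta)|_\infty\big)+C_\varepsilon\zeta .
$$

Let $N\to\infty$ and then $\zeta\to0$.

Call a random diagonal matrix *tame* if its entries are bounded by $C_\varepsilon$ and its diagonal is a $C_\varepsilon$-Lipschitz function of a standard normal vector.

**Lemma.** *Let $D\succeq0$ be tame, and let $K$ be a random diagonal matrix with entries bounded by $C_\varepsilon$. Put*

$$
\bar D_i=\frac{\mathbb E[G_{ii}D_i]}{\mathbb EG_{ii}},\qquad \bar K_i=\frac{\mathbb E[G_{ii}K_i]}{\mathbb EG_{ii}}.
$$

*Then, uniformly over such $D$ and $K$,*

$$
\mathbb EG\approx G(\bar D),\qquad \mathbb E[GK]\approx G(\bar D)\bar K,\qquad s_i(D)\approx s_i(\bar D).
$$

*Proof.* By (7) and the Poincaré inequality, every deterministic unit vector $x$ satisfies

$$
\operatorname{Var}(x'\beta^i)+\operatorname{Var}s_i\le C_\varepsilon\,\mathbb E|u^i|_\infty^2. \tag{13}
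$$

Column $i$ of $GK$ is $G_{ii}K_i\beta^i$. By (13), its mean differs from $\mathbb E[G_{ii}K_i]\,\mathbb E\beta^i$ by a vector of squared norm at most $C_\varepsilon\mathbb E|u^i|_\infty^2$. Compare this with the case $K=I$ and use (12). We obtain $\mathbb E[GK]\approx(\mathbb EG)\bar K$.

Taking $K=D$ gives $I=\mathbb E[G(\Sigma_0+D)]\approx(\mathbb EG)(\Sigma_0+\bar D)$. The first two claims follow. Finally, $1=\mathbb E[G_{ii}(s_i+D_i)]$ and (13) give

$$
s_i(D)\approx\mathbb Es_i\approx1/\mathbb EG_{ii}-\bar D_i\approx s_i(\bar D).\qquad\square
$$

Now take $D_i=\partial_xf_i(w_i,z_i)$ and $K_i=\partial_{z_i}f_i(w_i,z_i)$. The Jacobian of $w$ is $-GK$. Thus $w$ is $C_\varepsilon$-Lipschitz, and $D$ and $K$ are tame.

Apply the lemma conditionally on $\mathcal F_t$, and call the resulting diagonal matrices $D^t$ and $K^t$. They are tame functions of $z(t)$. Indeed, the diagonal of $G$ is Lipschitz in $D$, and tameness is preserved by products, by conditional expectation, and by division by entries bounded below.

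Write $G^t=G(D^t)$ and $q_i=G^t_{ii}$. At time zero we obtain the deterministic quantities

$$
\tilde\lambda=D^0,\qquad R=G(\tilde\lambda),\qquad \tilde s_i=s_i(\tilde\lambda),\qquad \chi_i=R_{ii}=\frac1{\tilde s_i+\tilde\lambda_i}.
$$

The conditional and unconditional forms of the lemma give, uniformly in $t$,

$$
\mathbb E[GK\mid\mathcal F_t]\approx G^tK^t,\qquad s_i(D^t)\approx\tilde s_i,\qquad \mathbb EG^t\approx R,\qquad \mathbb Eq_i\approx\chi_i. \tag{14}
$$

**Step 4: Alphas are normal.** In this step and the next, $u^i$, $\beta^i$ and $H^i$ are evaluated at $D^t$. Define

$$
h_i=y_i+\tilde s_iw_i,\qquad \tilde\xi_i=w_i-\mathbb Ew_i-\chi_i(h_i-\mathbb Eh_i).
$$

In matrix form, $h-\mathbb Eh=(\tilde s-\Sigma_0)(w-\mathbb Ew)$ and $\tilde\xi=\chi R^{-1}(w-\mathbb Ew)$.

By (6) and (14), row $i$ of $(\tilde s-\Sigma_0)G^t$ equals $(\tilde s_i+D^t_i)q_i\beta^i-e_i\approx u^i$. Hence row $i$ of $J^t=\chi R^{-1}G^tK^t$ satisfies

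$$
J^t_i\approx K^t\big(q_ie_i+(q_i-\chi_i)u^i\big). \tag{15}
$$

The Clark–Ocone formula now gives

$$
h_i-\mathbb Eh_i\approx-\int_0^1(K^tu^i)'dz(t),\qquad \tilde\xi\approx-\int_0^1J^t\,dz(t). \tag{16}
$$

By (7), the gradient of $|K^tu^i|^2$ with respect to $(D^t,K^t)$ has norm at most $C_\varepsilon|u^i|_\infty$. Put $k_i(t)=(\mathbb E|K^tu^i|^2)^{1/2}$. The Poincaré inequality, (12), and the bound $(x-x')^2\le|x^2-x'^2|$ for $x,x'\ge0$ give $|K^tu^i|\approx k_i(t)$.

Let $n^i=-K^tu^i/|K^tu^i|$, or a fixed unit vector orthogonal to $e_i$ when the denominator vanishes. Since $n^i\perp e_i$, Lévy's characterization shows that $\int n^{i\prime}dz$ is a Brownian motion independent of $z_i$. Define

$$
\tilde\tau_i^2=\int_0^1k_i(t)^2dt,\qquad Z_i=\int_0^1\frac{k_i(t)}{\tilde\tau_i}\,n^{i\prime}dz(t),
$$

reading the ratio as one if $\tilde\tau_i=0$. Then $Z_i$ is exactly standard normal and independent of $\delta_i$. By (14)–(16) and the Itô isometry,

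$$
h_i-\mathbb Eh_i\approx\tilde\tau_iZ_i,\qquad
\mathbb E[\tilde\xi_iZ_i]\approx\int_0^1\frac{k_i(t)}{\tilde\tau_i}\,\mathbb E\big[(q_i-\chi_i)|K^tu^i|\big]dt\approx0. \tag{17}
$$

**Step 5: The remaining shocks are uncorrelated.** The matrix $J^t$ and the exact Clark–Ocone integrand for $\tilde\xi$ both have bounded operator norm. Therefore

$$
\operatorname{Cov}\tilde\xi\approx\int_0^1M^tdt,\qquad M^t=\mathbb E[J^tJ^{t\prime}].
$$

Fix $t$. For each $i$, choose a deterministic unit vector $\omega^i\perp e_i$ with $(M^t\omega^i)_i=|(M^t)_i^\circ|$. Put $x^i=R^{-1}\chi\omega^i$, which has bounded norm. Then

$$
(M^t\omega^i)_i=\mathbb E\langle J_i^t,K^tG^tx^i\rangle,\qquad G^tx^i=H^ix^i+q_i\beta^i(\beta^{i\prime}x^i).
$$

By (14), $\mathbb E[q_i\beta^{i\prime}x^i]=(\mathbb EG^t\,x^i)_i\approx(Rx^i)_i=0$. Since $q_i\ge1/C_\varepsilon$, (12) and (13) imply $\beta^{i\prime}x^i\approx0$. Row $i$ of $H^i$ vanishes, so (15) yields

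$$
(M^t\omega^i)_i\approx\mathbb E[(q_i-\chi_i)Q_i],\qquad Q_i=u^{i\prime}(K^t)^2H^ix^i .
$$

By (7),

$$
\frac{\partial Q_i}{\partial D^t_l}=-u_l^i\big(H^i(K^t)^2H^ix^i\big)_l-\big(H^i(K^t)^2u^i\big)_l(H^ix^i)_l,\qquad
\frac{\partial Q_i}{\partial K^t_l}=2K_l^tu_l^i(H^ix^i)_l .
$$

The two parts of (12) and the Poincaré inequality give $\sum_i\operatorname{Var}Q_i=o(N)$. Since $\mathbb Eq_i\approx\chi_i$, it follows that $(M^t\omega^i)_i\approx0$, uniformly in $t$. Writing $\tilde r_i^2=\mathbb E\tilde\xi_i^2$, we have shown

$$
\operatorname{Cov}\tilde\xi\approx\operatorname{diag}(\tilde r_i^2).
$$

Let $\tilde B$ have columns $\tilde r_j\beta^j(\tilde\lambda)$, and put $\tilde a_i=|\tilde B_i^\circ|$ and $\tilde c_i=\tilde\lambda_i\tilde a_i$. By (6), these quantities satisfy the identities (9) exactly.

Since $w-\mathbb Ew=R\chi^{-1}\tilde\xi$, we have $\operatorname{Cov}w\approx\tilde B\tilde B'$. Thus $\operatorname{Var}w_i\approx\tilde r_i^2+\tilde a_i^2$. On the other hand, (17) gives $\operatorname{Var}w_i\approx\tilde r_i^2+\chi_i^2\tilde\tau_i^2$. Hence $\tilde a_i\approx\chi_i\tilde\tau_i$, and

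$$
w_i\approx\mathbb Ew_i+\tilde a_iZ_i+\tilde\xi_i,\qquad y_i\approx\mathbb Ey_i+\tilde c_iZ_i-\tilde s_i\tilde\xi_i. \tag{18}
$$

**Step 6: Comparison with the convex program.** Evaluate $W_i$, $\xi_i$ and $Y_i$ at $(Z_i,\delta_i)$. The pair $(W,Y)$ is consistent with $S'$. Put $\bar e=\mathbb Ew-m$, so that $\mathbb Ey-\bar Y=-\Sigma_0\bar e$. Expanding with (8), (17) and (18) gives

$$
\begin{aligned}
\mathbb E(y-Y)'(w-W)={}&-\bar e'\Sigma_0\bar e-\sum_i(\tilde s_i+s_i)\big(\tilde r_ir_i-\mathbb E[\tilde\xi_i\xi_i]\big)\\
&-\sum_i\big[(\tilde s_i\tilde r_i-s_ir_i)(\tilde r_i-r_i)-(\tilde c_i-c_i)(\tilde a_i-a_i)\big]+o(N).
\end{aligned}
$$

Apply (9) to both $B$ and $\tilde B$, and use Cauchy–Schwarz on the off-diagonal part of each row. This shows that the last sum is at least

$$
\operatorname{tr}\big((\tilde B-B)'\Sigma_0(\tilde B-B)\big)\ge\|\tilde B-B\|_F^2/A .
$$

Also $\tilde r_ir_i\ge\mathbb E[\tilde\xi_i\xi_i]$. Inequality (11) therefore implies

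$$
|\bar e|^2+\|\tilde B-B\|_F^2+\sum_i\big(\tilde r_ir_i-\mathbb E[\tilde\xi_i\xi_i]\big)\le C\varepsilon N+o(N).
$$

Now $|\tilde a-a|^2+|\tilde r-r|^2\le\|\tilde B-B\|_F^2$, and

$$
\mathbb E(\tilde\xi_i-\xi_i)^2=(\tilde r_i-r_i)^2+2\big(\tilde r_ir_i-\mathbb E[\tilde\xi_i\xi_i]\big).
$$

Together with (18), these give

$$
\mathbb E|w-W|^2\le C\varepsilon N+o(N). \tag{19}
$$

**Step 7: Return to the original problem.** Let $w^*$ solve (1) on $S$ with $(\mu,\Sigma)$ replaced by $(\mu-v,\Sigma_0)$ and with no budget constraint. The pair $(w^*,\ \mu-v-\Sigma_0(w^*-b))$ is consistent with $S$. By (11),

$$
\mathbb E|w-w^*|^2\le C\varepsilon N+o(N). \tag{20}
$$

Since $\|\operatorname{Cov}w\|\le C_\varepsilon$ and $\dim\mathcal V\le A^2$, (19) and (20) imply

$$
\mathbb E|P_{\mathcal V}(w^*-m)|^2\le C\varepsilon N+o(N).
$$

On the event (10), $w^S$ solves the same problem as $w^*$ with $v^S$ in place of $v$. Moreover, $(v^S-v)'(w^S-m)=(w^S-m)'\Sigma_1(w^S-m)\ge0$. Monotonicity and Step 1 give

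$$
\frac{|w^S-w^*|^2}A\le-(v^S-v)'(w^S-w^*)\le(v^S-v)'(w^*-m)\le C\sqrt N\,|P_{\mathcal V}(w^*-m)| .
$$

Positions are bounded, so the complement of (10) contributes $o(N)$. Combining this with (19) and (20),

$$
\limsup_{N\to\infty}\frac1N\sum_id_2(w_i^S,W_i)^2\le C\sqrt\varepsilon .
$$

The left side does not depend on $\varepsilon$, so it is zero. The distance between two means is at most $d_2$, which gives (5). ∎

### Proof of Theorem 3

Constants may now depend on $\eta$ and on the number of factors. Let $\Pi$ project $\mathbb R^T$ off the constant and the factor histories, and put $X=\Pi\mathcal E\operatorname{diag}(\sigma)/\sqrt T$. Its columns $x_i$ are independent. Then $\Sigma_0=X'X+\eta I$, and $\Sigma_1\succeq0$ has range spanned by the estimated loadings.

The estimated loadings differ from $\Gamma$ by $O_P(\sqrt{\log N/T})$, uniformly over entries. This fact and the singular value bounds give (A3).

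**Reduction.** For $D\in[0,\infty]^N$ let $\Theta=(I+D)^{-1}$. For two such penalties $D^1$ and $D^2$,

$$
G(D^1)-G(D^2)=[I+G(D^1)(I-\Sigma_0)]\,(\Theta^1-\Theta^2)\,[I+(I-\Sigma_0)G(D^2)].
$$

Under (A3), truncating the entries of $D$ at a level $M$ therefore changes $G$ by $O(1/M)$ in operator norm. The same holds for $H^i$, and hence for $\beta^i$ and $s_i$. When $\eta=0$, replacing it by a small $\eta'>0$ changes these quantities by $O(\eta')$.

A matrix of operator norm $x$ has entries whose fourth powers sum to at most $Nx^4$. It therefore suffices to prove estimates uniformly over $0\preceq D\preceq MI$, for fixed $M$ and $\eta>0$.

**Fixed penalties.** Conditionally on the other columns, $u^i=-H^iX'x_i$ is centered normal with covariance at most $(C/T)I$. So $\mathbb E\sum_{i\ne j}G_{ij}^4\le C$.

Next, $s_i=\eta+x_i'(I-XH^iX')x_i$, where $0\preceq XH^iX'\preceq I$. By (6), the traces of $XH^iX'$ and $XGX'$ differ by at most one. The variance formula for a normal quadratic form gives

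$$
s_i=\eta+\sigma_i^2\phi_0+O_{L^2}(T^{-1/2}),\qquad
\phi_0=1-\frac{\operatorname{tr}(XGX')}T=1-\frac1T\sum_j(s_j-\eta)G_{jj}.
$$

Substitute the first relation in the second. It follows that $\phi_0$ may be replaced, with the same order of error, by

$$
\phi(D)=\Big(1+\frac1T\sum_j\sigma_j^2G_{jj}\Big)^{-1}.
$$

Consequently the two quantities

$$
\Big(\sum_{i\ne j}G_{ij}^4\Big)^{1/4},\qquad \Big(\sum_i\big[G_{ii}(D_i+\eta+\sigma_i^2\phi(D))-1\big]^2\Big)^{1/2}
$$

have bounded expectations.

**Uniformity.** We have $\|G\|\le1/\eta$ and $\|XG\|\le\eta^{-1/2}$, so $X\mapsto G$ is Lipschitz in the Frobenius norm. Both quantities above are therefore $(C/\sqrt T)$-Lipschitz in $\mathcal E$. Each exceeds $N^{1/8}$ with probability at most $\exp(-N^{5/4}/C)$ for large $N$.

A grid of mesh $1/N$ in $[0,M]^N$ has $\exp(O(N\log N))$ points. A union bound and continuity in $D$ show that, with probability tending to one, both quantities are at most $2N^{1/8}$ for all $D$. With the reduction above, this proves part 1. It also proves

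$$
\sup_D\frac1N\sum_i\big(s_i(D)-\eta-\sigma_i^2\phi(D)\big)^2\longrightarrow0 \tag{21}
$$

in probability. Taking $D=\lambda$ gives the claim about $s_i$ in part 2.

**Noise levels.** By (4) and (9),

$$
\tau_i=|(\Sigma_0B)_i^\circ|+s_i|B_i^\circ|,\qquad V=\sum_i\sigma_i^2(BB')_{ii}.
$$

Truncate $\lambda$ at $M$, and recompute $s$, $B$, $\tau$ and $V$ from these formulas and $Be_j=r_j\beta^j(\lambda)$, keeping $r$ fixed. This changes $\tau/\sqrt N$, $\phi$ and $V/N$ by $O(1/M)$. We may thus assume that $\lambda$ is bounded.

Put $R=G(\lambda)$ and $\Delta=\operatorname{diag}(r_j^2/R_{jj}^2)$. Then $BB'=R\Delta R$ and $\tau_i=|B_i^\circ|/R_{ii}$. By (6) and (7),

$$
\tau_i^2=\sum_j\Delta_j(u_j^i)^2=\frac{d}{d\zeta}s_i(\lambda+\zeta\Delta)\Big|_{\zeta=0},\qquad
\frac{d}{d\zeta}\phi(\lambda+\zeta\Delta)\Big|_{\zeta=0}=\frac{\phi^2V}T .
$$

The second derivatives in $\zeta$ are bounded. Apply (21) at $\lambda$ and at $\lambda+\zeta\Delta$, divide the difference by $\zeta$, and let $N\to\infty$ and then $\zeta\to0$. This gives $N^{-1}\sum_i|\tau_i^2-\sigma_i^2\phi^2V/T|\to0$ in probability, which completes part 2.

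**Singular sample covariances.** If $\hat N/T\le1-1/A$, the singular value bound gives $(X'X)_{SS}\succeq I/C$ with probability tending to one, uniformly over fixed $S$. Here $C$ does not depend on $\eta$. By Markov's inequality, the fraction of subsets violating this bound tends to zero in probability.

On every other subset, the objective in (1) with $\Sigma=\hat\Sigma$ is strongly concave. Adding $\eta I$ changes its gradient by $\eta(w-b)$, and hence changes its maximizer by at most $C\eta\sqrt N$. Positions are bounded on the exceptional subsets, so averaging proves part 3. ∎
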